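# Post-Selection Confidence Intervals with Exponentially Small Coverage Error in Sparse Martingale Regression Models with Symmetric Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dai and Tsang (2021) obtained coverage error $O(n^{-2/3})$ for hybrid resampling confidence intervals after variable selection in high-dimensional martingale regression. We construct randomized intervals with coverage error $O(e^{-cn})$, for a coefficient that is fixed or is selected from an initial segment of the data. We assume conditionally symmetric errors, a drift and excitation condition, $e^{o(n)}$ regressors, and a bounded number of nonzero coefficients, each bounded away from zero. The regressors may include lagged responses, and the errors may be GARCH with infinite variance. We also show that (a) no bounded confidence interval has worst-case coverage error of smaller order than $4^{-n}$ under these assumptions, and (b) under additional moment and stability conditions, the error can be made $O(e^{-k_n})$ for any prescribed $k_n=o(n)$ while the endpoints agree to first order with those of the oracle least squares interval. A finite-sample bound covers growing sparsity and shrinking coefficients, with a smaller exponent.

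**Key words and phrases:** ARX-GARCH models, coverage error, hybrid resampling, martingale regression, nuisance parameters, randomized pivot, sparsity and variable selection

## 1. Introduction and Background

We study inference on one coefficient of the regression model

$$y_t=x_t^T\beta+\varepsilon_t,\qquad t=1,\ldots,n,\tag{1.1}$$

in which $x_t=(x_{t1},\ldots,x_{tp})^T$ is determined by the past and $p\ge2$ may be much larger than $n$. When $\beta$ is sparse, the relevant regressors can be found by methods such as the orthogonal greedy algorithm with a high-dimensional information criterion (OGA+HDIC) of Ing and Lai (2011). One then wants an interval of nominal level $1-2\alpha$, $0<\alpha<1/2$, for a selected coefficient. Its *coverage error* is the absolute difference between the actual and nominal coverage probabilities, so overcoverage counts as well as undercoverage. We ask how small this error can be.

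### 1.1 Coverage errors of post-selection and time series intervals

Theorem 1 of Dai and Tsang (2021) gives coverage error $O(n^{-2/3})$, under regularity conditions, by combining OGA+HDIC, hybrid resampling and the double block bootstrap of Lee and Lai (2009). Their approach relies on the selected set containing all relevant variables with high probability.

Faster rates are known in related settings. In fixed dimension, the Studentized block bootstrap attains order $n^{-3/4+\epsilon}$ (Götze and Künsch (1996)). Symmetric intervals from the Markov bootstrap attain order $n^{-3/2+\epsilon}$ (Horowitz (2003)). The parametric bootstrap for Markov processes is about as accurate as the bootstrap for independent data (Andrews (2005)), and Corradi and Iglesias (2008) obtain refinements for GARCH models. After variable selection, Das, Chatterjee and Lahiri (2019) reach $O(n^{-2})$ for symmetric intervals, with nonrandom regressors and independent errors. These results rest on Edgeworth expansions, and all the rates are polynomial.

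### 1.2 Exact methods and nuisance parameters

Hybrid resampling (Chuang and Lai (2000)) inverts a test that would be exact if the nuisance parameters were known, after replacing them by estimates. When the errors are symmetric, exact tests for the *whole* vector $\beta$ are available from signs; see Campbell and Dufour (1995), Coudin and Dufour (2009), Csáji, Campi and Weyer (2015) and Carè et al. (2024). Projecting the resulting regions onto one coordinate gives conservative intervals.

For a single coefficient, changing the signs of centered blockwise least squares estimates is exact if the support is known, the regressors are strictly exogenous, and the error law is invariant under sign changes. This is the method of Hartigan (1969) and Canay, Romano and Shaikh (2017). The invariance is lost when the regressors include lagged responses.

In another direction, Martinez-Taboada and Ramdas (2026) and Ramdas and Martinez-Taboada (2026) construct intervals for a common conditional mean, given a known range or moment bound. Their intervals never undercover and have asymptotically Gaussian width. This finite-sample guarantee bounds the coverage from below only.

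### 1.3 Stochastic regressors and martingale regression models

In the stochastic regression model of Lai and Wei (1982), $x_t$ is $\mathcal F_{t-1}$-measurable and $\varepsilon_t$ is a martingale difference with respect to a filtration $\{\mathcal F_t\}$. Dai and Tsang focus on the GARCH(1,1) errors

$$\varepsilon_t=\sigma_t\xi_t,\qquad\sigma_t^2=\omega+a\varepsilon_{t-1}^2+b\sigma_{t-1}^2,\tag{1.2}$$

with i.i.d. standardized Student $t$ or normal $\xi_t$. These errors are conditionally symmetric. We use this symmetry, but no parametric form for the volatility or for the dynamics of the regressors.

As in hybrid resampling, we start from a pivot that is exact when $\beta$ is known. It is arranged so that the nuisance parameters enter only through the density of an added noise variable. We then estimate this density, with exponentially small bias, from the last part of the sample.

Section 2 gives the construction, its coverage error (Theorem 1), its efficiency (Theorem 2) and a lower bound (Theorem 3). Section 3 treats ARX-GARCH models and discusses limitations. The proofs are in Sections S1–S4.

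## 2. A Nearly Exact Pivot in Martingale Regression Models

### 2.1 Assumptions and variable selection

We write $|\cdot|$ for the Euclidean norm or the cardinality, $\|\cdot\|$ for the operator norm, $\succeq$ for the positive semidefinite order, and $x_{tJ}=(x_{ti})_{i\in J}$. Let $s\ge1$ and $\ell_0\ge1$ be integers, and let $r>0$ and $C_0,C_1\ge1$.

**(A1)** The vector $x_t$ is $\mathcal F_{t-1}$-measurable, $\varepsilon_t$ is $\mathcal F_t$-measurable, and the conditional law of $\varepsilon_t$ given $\mathcal F_{t-1}$ is symmetric about zero.

**(A2)** The set $S=\{i:\beta_i\ne0\}$ has at most $s$ elements, and $|\beta_i|\ge r$ for $i\in S$.

**(A3)** There is an adapted process $W_t\ge1$ with $EW_t\le C_0$ such that, for $0\le t\le n-\ell_0$ and $1\le|J|\le2s$,

$$E(W_{t+\ell_0}\mid\mathcal F_t)\le W_t/2+C_0,\qquad E(H_{t+\ell_0,J}\mid\mathcal F_t)\succeq I/C_1\ \text{ on }\{W_t\le4C_0\},$$

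where $H_{tJ}=x_{tJ}x_{tJ}^T\,1\{|x_{tJ}|\le C_1\sqrt s,\ |\varepsilon_t|\le C_1\}$.

Condition (A3) says that the process keeps returning to calm states, from which small groups of regressors are not collinear. It requires neither stationarity nor moments of the data.

The procedure uses $s$, $r$ and a small tuning constant $h>0$. Put

$$m=\lfloor hn\rfloor,\qquad k=\lfloor h^{14}r^2m/s\rfloor,\tag{2.1}$$

and suppose that

$$rs^{3/2}\le h^7,\qquad s\log p\le k.\tag{2.2}$$

The first inequality can always be arranged, because (A2) remains true when $r$ is decreased. Divide the time points into $T_1=\{1,\ldots,m\}$, $T_2=\{m+1,\ldots,n-m\}$ and $T_3=\{n-m+1,\ldots,n\}$.

Let $\psi=\tanh$, and define

$$\bar x_{tJ}=hx_{tJ}1\{|x_{tJ}|\le\sqrt s/h\},\qquad\Psi_J(\vartheta)=\sum_{t\in T_1}\bar x_{tJ}\,\psi\big(h(y_t-x_t^T\vartheta)\big).$$

Fix an enumeration of the rational vectors with at most $s$ nonzero entries. Let $\tilde\beta$ be the first of them that satisfies

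$$\max_{1\le|J|\le2s}|\Psi_J(\tilde\beta)|<h^5rm,\tag{2.3}$$

and let $\tilde\beta=0$ if there is none. This is a bounded-score version of the constraint in the Dantzig selector of Candès and Tao (2007). Set $\tilde J=\{i:|\tilde\beta_i|>r/2\}$.

Let $j$ index the coefficient of interest. It may be fixed, or chosen from the observations in $T_1$ by any rule. In the rest of the construction,

$$J=\tilde J\cup\{j\},\qquad\bar x_t=\bar x_{tJ},\qquad e_t=y_t-x_{tJ}^T\tilde\beta_J,$$

and $\iota\in\mathbb R^J$ is the unit vector of coordinate $j$. We write candidate values of $\beta_J$ as $\tilde\beta_J+ru$ and allow $u$ to be complex. The true value corresponds to $u^*=(\beta_J-\tilde\beta_J)/r$.

### 2.2 An exact pivot when the nuisance parameters are known

Let $\hat\Sigma=m^{-1}\sum_{T_1}x_{tJ}x_{tJ}^T$, $\hat\Omega=m^{-1}\sum_{T_1}x_{tJ}x_{tJ}^Te_t^2$ and $\hat\sigma^2=\iota^T\hat\Sigma^{-1}\hat\Omega\hat\Sigma^{-1}\iota$. Put $\hat v=\hat\Sigma^{-1}\iota/\hat\sigma$, with $\hat v=0$ if this is undefined. For $t\in T_2$, define

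$$w_t=n^{-1/2}\hat v^Tx_{tJ},\qquad\Delta_t=w_tx_{tJ},\qquad X_t(u)=h^4\psi\big(h^{-4}w_t(e_t-rx_{tJ}^Tu)\big).$$

Thus $X_t$ is a softly truncated least squares score. With sums over $m<i\le t$, put

$$A_t=\sum X_i(0),\quad V_t=\sum X_i(0)^2,\quad D_t=\sum\psi'(h^{-4}w_ie_i)\Delta_i,\quad B_t=\max(\iota^TD_t,\ h^3/r).$$

Let $\tau$ be the first $t\ge m$ at which $t=n-m$ or one of the following holds:

$$V_t>1-h^8,\qquad r^2\sum_{i=m+1}^{t+1}|\Delta_i|^2>h^{10},\qquad r|D_t-B_t\iota|>h^2.\tag{2.4}$$

This is a stopping time, because $\Delta_{t+1}$ is $\mathcal F_t$-measurable. Write $A,V,B$ for $A_\tau,V_\tau,B_\tau$, and note that $V\le1$. For complex $\zeta$ and $\lambda=\zeta/h$, define

$$F_\zeta(u)=\exp\{-\mathrm i\lambda(A-rBu_j)-\lambda^2V/2\}\prod_{t=m+1}^\tau\{1+\mathrm i\lambda X_t(u)\}.\tag{2.5}$$

The product is the one used by McLeish (1974) to prove the martingale central limit theorem. It has mean one at $u=u^*$ when $S\subset J$.

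The function $\kappa(\zeta)=(1-|\zeta|)_+^2$ is the characteristic function of the density $K(z)=2(z-\sin z)/(\pi z^3)$. Let $G_h$ be the law of $Z_0+hZ$, where $Z_0\sim N(0,1)$ and $Z\sim K$ are independent. Suppose we could draw $Z_1$ with characteristic function $\kappa(\zeta)F_\zeta(u^*)$. Multiplying characteristic functions then shows that

$$A-rBu_j^*+\sqrt{1-V}\,Z_0+hZ_1\tag{2.6}$$

would have exactly the law $G_h$. Completing a martingale to a fixed variance is a classical device, also used by Ramdas and Martinez-Taboada (2026). Here the additional term $hZ_1$ removes all of the remaining approximation error.

### 2.3 Valid confidence intervals for selected regression parameters

Algorithm 1 estimates $g(u^*)$ for any function $g$ that is holomorphic on $\{|u|<2\}$. It repeatedly adds to $g$ a function with conditional mean zero at $u^*$, chosen to make the sum flatter. When the sum is nearly constant, its value at zero can stand in for its value at $u^*$. The number $N_i$ bounds the remaining oscillation. The reserve $R_i$ limits the step sizes, so that the output stays bounded even during a long burst of volatility. The algorithm uses

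$$\gamma=h^9r^2/s,\qquad\ell=\lceil h^{-6}/\gamma\rceil.$$

---

**Algorithm 1** Elimination of the nuisance parameters

INPUT: The function $g$ and the observations in $T_3$.

Set $g_0=g$ and $N_0=R_0=1$. For $i=1,\ldots,k$, as long as unused observations remain, carry out round $i$ as follows.

Step 1: Starting afresh from $M=I$ and $U=0$, read the next observations in order and update

$$U_t(u)=U_{t-1}(u)+\frac\gamma rM_{t-1}\bar x_t\,\psi(he_t-r\bar x_t^Tu),\qquad M_t=M_{t-1}\{I-\gamma\psi'(he_t)\bar x_t\bar x_t^T\}.$$

End the round as soon as $\|M_t\|\le h$, or $|U_t(0)|>1$, or $\ell$ observations have been read, or $t=n$. Call the final values $M$ and $U$.

Step 2: Put $\eta_i=\min\{1,R_{i-1}/(34N_{i-1})\}$ and $\rho_i=|U(0)|+\|M\|+4h$. Update

$$g_i(u)=g_{i-1}(u)+\eta_i\,U(u)^T\int_0^1\nabla g_{i-1}(zu)\,dz,$$

$$N_i=(1-\eta_i+4\eta_i\rho_i)N_{i-1},\qquad R_i=R_{i-1}+\eta_i(1-6\rho_i)N_{i-1}.$$

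OUTPUT: $\mathcal Lg=g_i(0)$, where $i$ is the last round carried out.

---

The matrices $M_t$ are of the type used in the decorrelation method of Deshpande et al. (2018). The integral in Step 2 is Leibenzon's solution of Gleason's problem; see Rudin (1980, Section 6.6). The aim of sampling from a law that depends analytically on an unknown parameter is shared with the Bernoulli factories of Nacu and Peres (2005).

---

**Algorithm 2** Confidence interval for $\beta_j$

INPUT: The observations, the index $j$, and $s,r,h,\alpha$.

Step 1: Compute $\tilde\beta$ from $T_1$, then $A,V,B,F_\zeta$ from $T_2$, and then $\mathcal L$ from $T_3$.

Step 2: Given the data, draw independently $Z_0\sim N(0,1)$ and $Z_1$ with density

$$K^*(z)=\frac1{2\pi}\int_{-1}^1e^{-\mathrm i\zeta z}\kappa(\zeta)\,\mathcal LF_\zeta\,d\zeta.$$

Step 3: Set $\hat\theta=\tilde\beta_j+(A+\sqrt{1-V}\,Z_0+hZ_1)/B$, and let $q$ be the $(1-\alpha)$-quantile of $G_h$.

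OUTPUT: $[\theta_j^L,\theta_j^U]=[\hat\theta-q/B,\ \hat\theta+q/B]$.

---

The output is a nonempty interval, of length at most $2qr/h^3$ for every sample.

**Theorem 1.** *There are positive constants $h_0,c,C$, depending only on $\ell_0,C_0,C_1$, with the following property. Assume (A1)–(A3), (2.2) and $h\le h_0$, and let $j$ be $\mathcal F_m$-measurable. Then $K^*$ is a probability density for every sample, and $P(\tilde J\ne S)\le Ce^{-ck}$. For all $\mathcal A\in\mathcal F_m$ and all Borel sets $\mathcal B$,*

$$\Big|P\big(\mathcal A\cap\{B(\hat\theta-\beta_j)\in\mathcal B\}\big)-P(\mathcal A)G_h(\mathcal B)\Big|\le Ce^{-ck}.\tag{2.7}$$

*In particular, $[\theta_j^L,\theta_j^U]$ and each of its one-sided limits have coverage error at most $Ce^{-ck}$.*

With $h$ and the constants in (A3) fixed, this gives the following rates.

| Sparsity $s$ | Signal bound $r$ | Dimension | Coverage error |
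|---|---|---|---|
| fixed | fixed | $\log p=o(n)$ | $O(e^{-cn})$ |
| fixed | $n^{-\delta}$, $0<\delta<1/2$ | $\log p=o(n^{1-2\delta})$ | $O(\exp(-cn^{1-2\delta}))$ |
| growing | $h^7s^{-3/2}$ | $s^5\log p=o(n)$ | $O(\exp(-cn/s^4))$ |

Inequality (2.7) covers any selection made on $T_1$, including OGA+HDIC, whether or not the selected variable is relevant. Suppose instead that $\hat J$ is selected from the full sample. For fixed $j$, conditioning on $\{j\in\hat J\}$ changes any probability by at most $P(j\notin\hat J)$. If one reports the set $\hat J\cup\tilde J$, every $j\in S$ therefore has coverage error at most $2Ce^{-ck}$ conditionally on being reported.

### 2.4 Asymptotic efficiency and the optimal order of the coverage error

Now fix $S$ and $j$, and suppose that the process $(x_{tJ},\varepsilon_t)$ with $J=S\cup\{j\}$ does not depend on $n$. We add the following condition.

**(A4)** $\sup_tE|x_{tJ}|^4<\infty$, the variables $|x_{tJ}\varepsilon_t|^2$ are uniformly integrable, and there are nonrandom positive definite matrices $\Sigma,\Omega$ such that

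$$\max_{t\le n}\Big\|\sum_{i\le t}(x_{iJ}x_{iJ}^T-\Sigma)\Big\|=O_p(\sqrt n),\qquad\frac1n\sum_{t\le n}x_{tJ}x_{tJ}^T\varepsilon_t^2\to\Omega\ \text{ in probability}.$$

An oracle who knows $S$ regresses $y_t$ on $x_{tJ}$ using all $n$ observations. The resulting least squares estimate $\hat\beta_j^o$ has asymptotic variance $\sigma_*^2/n$, where $\sigma_*^2=\iota^T\Sigma^{-1}\Omega\Sigma^{-1}\iota$. With $z_{1-\alpha}$ the normal quantile, the scaled distance between our endpoints and the oracle's is

$$d_n=\big|\sqrt n(\theta_j^L-\hat\beta_j^o)+z_{1-\alpha}\sigma_*\big|+\big|\sqrt n(\theta_j^U-\hat\beta_j^o)-z_{1-\alpha}\sigma_*\big|.$$

**Theorem 2.** *Assume (A1)–(A4), with $s,\ell_0,C_0,C_1$ fixed.*

*(i) If (2.2) holds, $h\to0$ and $k\to\infty$, then $d_n\to0$ in probability.*

*Suppose further that the nonzero coefficients are fixed and $\log p=o(n)$, and take $r=h^7s^{-3/2}$.*

*(ii) For every positive sequence $k_n=o(n)$, there is a choice $h=h_n$ for which the coverage error is $O(e^{-k_n})$ and $d_n\to0$ in probability.*

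*(iii) For every $\delta>0$ and every sufficiently small fixed $h$, the coverage error is $O(e^{-c'n})$ for some $c'>0$, and $\limsup_nP(d_n>\delta)\le\delta$.*

For the lower bound, let $\mathcal P$ be the class of all models satisfying (A1)–(A3), with given $r>0$ and $s,\ell_0,C_0,C_1\ge2$. Let $P_\theta$ be the model in which $\beta=(\theta,r,0,\ldots,0)^T$, the $x_{ti}$ are independent random signs, and the errors are i.i.d. $N(0,1)$ and independent of the regressors.

**Theorem 3.** *Let $\mathcal C$ be a possibly randomized confidence set for $\beta_1$ with coverage error at most $\epsilon$ under every model in $\mathcal P$. Then, for all distinct $\theta_0,\theta_1\ge r$,*

$$|P_{\theta_1}(\theta_0\in\mathcal C)-(1-2\alpha)|\le2^{2n+9}\epsilon.$$

Thus, under $P_{\theta_1}$, a set that is exact over $\mathcal P$ covers every false value $\theta_0\ge r$ as often as the true one. Letting $\theta_0\to\infty$ shows that a set that is almost surely bounded under $P_{\theta_1}$ must have

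$$\epsilon\ge(1-2\alpha)2^{-9}4^{-n}.$$

For fixed $s,r$ and $\log p=o(n)$, Theorems 1 and 3 therefore show that the best worst-case coverage error of a bounded interval over $\mathcal P$ is $e^{-\Theta(n)}$.

## 3. ARX-GARCH Models and Discussion

### 3.1 Verification of the assumptions

For a fixed $L\ge0$, let

$$x_t=(y_{t-1},\ldots,y_{t-L},\ f_t+z_{t1},\ldots,f_t+z_{t,p-L})^T,\qquad f_t=\phi f_{t-1}+z_{t0}.\tag{3.1}$$

Here $|\phi|<1$, and the $z_{ti}$ are i.i.d. standard normal and independent of $\{\xi_t\}$. The errors follow (1.2) with $\omega>0$ and $a,b\ge0$, and the initial values are fixed. The case $L=0$, $\phi=0.9$ is the simulation design of Dai and Tsang (2021).

**Proposition 1.** *Suppose that the $\xi_t$ are i.i.d. with a bounded symmetric density, and that $E|\xi_t|^\delta<\infty$ and $E(a\xi_t^2+b)^{\delta/2}<1$ for some $0<\delta\le1$. Suppose also that $\sum_i|\beta_i|$ is bounded, and that $1-\sum_{i\le L}\beta_iz^i$ is a fixed polynomial without zeros in $|z|\le1$. Then (A1) and (A3) hold for (3.1), with constants that do not depend on $n,p,s$.*

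By Jensen's inequality, the conditions on $\xi_t$ hold with $\delta=1$ for normal and standardized Student $t$ innovations whenever $a+b\le1$ and $b<1$. Theorem 1 therefore applies to integrated GARCH errors and to any degrees of freedom greater than two.

If $L=0$, $E\xi_t^2=1$ and $a+b<1$, then (A4) also holds. This follows by coupling with the stationary version of the process, and applying the ergodic theorem and the invariance principle for quadratic functions of a Gaussian autoregression.

### 3.2 Concluding remarks

The improvement from $O(n^{-2/3})$ to $O(e^{-cn})$ comes from a new interval; we do not claim a better rate for the double block bootstrap interval. That interval is also intended for asymmetric errors, which we do not treat. Without moment bounds, some shape restriction such as (A1) is necessary (Bahadur and Savage (1956)). For coverage bounds under moment conditions alone, see Hall and Jing (1995).

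Like other methods that rely on consistent selection, ours needs a lower bound on the nonzero coefficients; see Leeb and Pötscher (2005). Theorem 3 concerns the whole class $\mathcal P$, and not its parametric GARCH subfamily.

Finally, these are results on the attainable order in $n$. The powers of $h$ have not been optimized, the constants are far too conservative for ordinary sample sizes, and (2.3) involves a combinatorial search.

## Supplementary Materials

### S1 Proof of Theorem 1

Throughout, $h_0$ is sufficiently small and $c,C$ depend only on $\ell_0,C_0,C_1$. From (2.1) and (2.2),

$$k=\lfloor h^5\gamma m\rfloor\ge1,\quad p^{2s}\le e^{2k},\quad m/s^2\ge h^{-28}k,\quad\gamma s^4\le h^{23},\quad\gamma\ell\le2h^{-6}.\tag{S.1}$$

We have $|\psi|\le1$ on the strip $|\operatorname{Im}z|\le\pi/4$, and $\psi'=1-\psi^2$. Hence, for real $x$ and complex $|z|\le1/2$,

$$|\psi(x+z)|\le1,\quad|\psi(x+z)-\psi(x)|\le2|z|,\quad|\psi(x+z)-\psi(x)-\psi'(x)z|\le2|z|^2.\tag{S.2}$$

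Also, $\psi'\ge1/15$ on $[-2,2]$, and $|\bar x_{tJ}|\le\sqrt s$.

#### S1.1 Excitation and the initial estimate

In this subsection $J$ is any set with $1\le|J|\le2s$; there are at most $p^{2s}$ such sets. A *$J$-window* is a set of at most $s^2/h$ consecutive times over which $\sum H_{tJ}\succeq s^2I$. Since $h\le1/C_1$, summing over a $J$-window gives

$$\sum\bar x_{tJ}\bar x_{tJ}^T1\{|h\varepsilon_t|\le1\}\succeq h^2s^2I.\tag{S.3}$$

Let $\mathcal E$ be the event that, for every $J$, each of $T_1$ and $T_3$ contains at least $hm/s^2$ disjoint $J$-windows.

**Lemma 1.** $P(\mathcal E^c)\le Ce^{-k}$.

*Proof.* Fix $J$ and one of the two segments, written $\{t_0+1,\ldots,t_0+m\}$. Put $t_i=t_0+i\ell_0$ and $m_1=\lfloor m/\ell_0\rfloor$. Call $i\in\{0,\ldots,m_1-1\}$ *calm* if $W_{t_i}\le4C_0$. Let $\varrho_i=2C_0$ if $i$ is calm, and $\varrho_i=3/4$ otherwise.

By (A3), $W_{t_i}/\prod_{l<i}\varrho_l$ is a supermartingale with mean at most $C_0$. For a small constant $c_1>0$, its value at $i=m_1$ is at least $e^{c_1m_1}$ whenever fewer than $c_1m_1$ indices are calm. That event thus has probability at most $C_0e^{-c_1m_1}$.

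Group the calm indices, in order, into batches of size $\nu=\lceil16C_1^6\rceil s^2$. A completed batch *fails* if the sum over the batch of

$$H_{t_{i+1},J}-E(H_{t_{i+1},J}\mid\mathcal F_{t_i})$$

has Frobenius norm greater than $\nu/(2C_1)$. This sum is a martingale transform with at most $\nu$ nonzero terms, and $H_{tJ}$ has Frobenius norm at most $C_1^2s$. By Chebyshev's inequality, the failure probability given the earlier batches is at most $4C_1^6s^2/\nu\le1/4$. A completed batch that does not fail has $\sum H_{t_{i+1},J}\succeq\nu I/(2C_1)\succeq s^2I$.

Let $m_2=\lfloor c_1m_1/\nu\rfloor$, which is at least $cm/s^2$ by (S.1). By the Azuma–Hoeffding inequality, more than half of the first $m_2$ batches fail with probability at most $e^{-m_2/8}$. The batches occupy disjoint time intervals, and at most $hm/s^2$ of these are longer than $s^2/h$. For small $h$, at least $m_2/2-hm/s^2\ge hm/s^2$ windows remain. Hence $P(\mathcal E^c)\le Cp^{2s}e^{-cm/s^2}$, which is at most $Ce^{-k}$ by (S.1). ∎

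Let $\mathcal G=\{|\tilde\beta-\beta|<hr\}\in\mathcal F_m$.

**Lemma 2.** $P(\mathcal G^c)\le Ce^{-k}$.

*Proof.* We use Theorem 3.5 of Pinelis (1994): a sum of $m$ Hilbert space martingale differences, each of norm at most $\sqrt s$, has norm at least $x$ with probability at most $2\exp\{-x^2/(2ms)\}$. By (A1), this applies to $\Psi_J(\beta)$. So $\beta$ satisfies the inequality (2.3) except with probability at most

$$2p^{2s}\exp\{-h^{10}r^2m/(2s)\}\le2\exp(2k-h^{-4}k/2)\le2e^{-k}.$$

When it does, continuity shows that some rational vector also qualifies, so $\tilde\beta$ satisfies (2.3).

Suppose in addition that $\mathcal E$ holds and $\delta=|\beta-\tilde\beta|\ge hr$. Let $J$ be the union of the two supports, and put $v=(\beta-\tilde\beta)_J/\delta$. Monotonicity of $\psi$, the bound $hr\sqrt s\le1$ and (S.3) give

$$\begin{aligned}v^T\{\Psi_J(\tilde\beta)-\Psi_J(\beta)\}&=\sum_{T_1}(v^T\bar x_{tJ})\{\psi(h\varepsilon_t+\delta v^T\bar x_{tJ})-\psi(h\varepsilon_t)\}\\&\ge\frac{hr}{15}\sum_{T_1}(v^T\bar x_{tJ})^21\{|h\varepsilon_t|\le1\}\ge\frac{h^4rm}{15}.\end{aligned}$$

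The left side is less than $2h^5rm$. This is a contradiction for $h\le1/30$. ∎

From now on, $J=\tilde J\cup\{j\}$, so $|J|\le s+1\le2s$. On $\mathcal G$,

$$\tilde J=S,\qquad|u^*|\le h,\qquad e_t-rx_{tJ}^Tu^*=\varepsilon_t.\tag{S.4}$$

#### S1.2 Analysis of Algorithm 1

For $g$ holomorphic on $\{u\in\mathbb C^J:|u|<2\}$, put

$$[g]=\sup_{|u|\le1}|g(u)-g(0)|,\qquad\bar\nabla g(u)=\int_0^1\nabla g(zu)\,dz.$$

Then $u^T\bar\nabla g(u)=g(u)-g(0)$.

**Lemma 3.** $|\bar\nabla g(u)|\le2[g]$ *for* $|u|\le1$.

*Proof.* By the maximum principle we may take $|u|=1$. First, $|u^T\bar\nabla g(u)|\le[g]$. Next, let $v$ be a unit vector orthogonal to $u$ in the Hermitian inner product. For $0\le z<1$, the disc $\{zu+\xi v:|\xi|\le\sqrt{1-z^2}\}$ lies in the unit ball. Cauchy's estimate on this disc gives $|v^T\nabla g(zu)|\le[g]/\sqrt{1-z^2}$, and so $|v^T\bar\nabla g(u)|\le\pi[g]/2$. It follows that $|\bar\nabla g(u)|^2\le(1+\pi^2/4)[g]^2\le4[g]^2$. ∎

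For the last round $i$ carried out, write $N=N_i$ and, on $\mathcal G$, $\mathcal L^*g=g_i(u^*)$. Both $\mathcal L$ and $\mathcal L^*$ are linear in $g$, because $U$ and $\eta_i$ do not depend on $g$. Moreover, $\mathcal L1=1$.

**Lemma 4.**

*(a) For every sample, $N\le2$ and $|\mathcal Lg-g(0)|\le2[g]$.*

*(b) On $\mathcal G$, $|\mathcal Lg-\mathcal L^*g|\le N[g]$. If $g$ is $\mathcal F_{n-m}$-measurable and bounded on the unit ball by a constant, then $E(\mathcal L^*g\mid\mathcal F_{n-m})=g(u^*)$ on $\mathcal G$.*

*(c) $E(N1_{\mathcal G})\le Ce^{-ck}$.*

*Proof.* (a) Every factor of $M_t$ has norm at most one. Expand each increment of $U_t$ by (S.2). The linear terms sum to $(M_t-I)u$. Hence, throughout a round and for $|u|\le1$,

$$|u+U_t(u)-U_t(0)-M_tu|\le2\gamma\ell rs^{3/2}\le4h.\tag{S.5}$$

In particular, $|u+U(u)|\le\rho_i$ at the end of round $i$. The increments of $U_t(0)$ have norm at most $\gamma\sqrt s/r\le h$, so $\rho_i\le2+5h\le3$.

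The update of $g$ can be rewritten as

$$g_i(u)=(1-\eta_i)g_{i-1}(u)+\eta_ig_{i-1}(0)+\eta_i\{u+U(u)\}^T\bar\nabla g_{i-1}(u).$$

By Lemma 3 and induction,

$$[g_i]\le N_i[g],\qquad|g_i(0)-g_{i-1}(0)|\le2\eta_i\rho_iN_{i-1}[g].\tag{S.6}$$

Since $1-6\rho_i\ge-17$, the choice of $\eta_i$ gives $R_i\ge R_{i-1}/2>0$. Adding the recursions for $R_i$ and $N_i$ gives

$$R_i+N_i+\sum_{l\le i}2\eta_l\rho_lN_{l-1}=2.\tag{S.7}$$

Part (a) follows from (S.6) and (S.7).

(b) The first assertion follows from (S.6). By (S.4), the increments of $U_t(u^*)$ are $(\gamma/r)M_{t-1}\bar x_t\psi(h\varepsilon_t)$. These are bounded martingale differences by (A1). Each round ends at a stopping time, and $\eta_i\bar\nabla g_{i-1}(u^*)$ is bounded and measurable at the start of round $i$. Hence $g_i(u^*)$, held constant after the last round, is a martingale in $i$.

(c) Work on $\mathcal G$. For counting purposes, continue Step 1 until $T_3$ is exhausted. We show that, with high probability, almost all of the first $k$ rounds have small $\rho_i$.

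*There are enough rounds.* If $|h\varepsilon_t|\le1$ and $\bar x_t\ne0$, then $|he_t|\le2$. Expand the product of the factors $I-\gamma\psi'(he_t)\bar x_t\bar x_t^T$ over a $J$-window. The terms of degree two and higher have total norm at most $(\gamma s^3/h)^2$. By (S.3) and (S.1), the product has norm at most

$$1-\gamma h^2s^2/15+(\gamma s^3/h)^2\le1-\gamma h^2s^2/30.$$

After $\lceil h^{-3}/(\gamma s^2)\rceil$ complete windows, $\|M_t\|\le e^{-1/(30h)}\le h$, so the round has ended. A round therefore meets at most $2h^{-3}/(\gamma s^2)$ disjoint windows. On $\mathcal E$, the number of rounds is thus at least $h^4\gamma m/2>k$, and none of the first $k$ ends at time $n$.

*Few rounds are long or noisy.* At most $m/\ell\le h^6\gamma m\le2hk$ rounds have length $\ell$. Call a round *noisy* if $\max_t|U_t(u^*)|>h$. By Doob's inequality, this has conditional probability at most $\ell\gamma^2s/(rh)^2\le2h$, given the past at the start of the round. By the Azuma–Hoeffding inequality, at most $2hk+k/2000$ of the first $k$ rounds are noisy, except with probability $e^{-ck}$.

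In a round that is not noisy, (S.5) at $u^*$ gives $|U_t(0)|\le7h$ throughout. If such a round is shorter than $\ell$ and ends before $n$, it ends with $\|M\|\le h$, and then $\rho_i\le12h\le1/12$. Hence, outside an event of probability $Ce^{-ck}$, there are $k$ rounds and at most $k/1000$ of them have $\rho_i>1/12$.

*The ratio $N_i/R_i$ contracts.* In every round, $N_i\le12N_{i-1}$ and $R_i\ge R_{i-1}/2$, so the ratio grows by a factor of at most 24. Suppose $\rho_i\le1/12$. If $\eta_i=1$, then $N_i\le N_{i-1}/3$ and $R_i\ge R_{i-1}$. If $\eta_i<1$, then $N_i\le N_{i-1}$ and $R_i\ge(69/68)R_{i-1}$. In both cases the ratio is multiplied by at most $68/69$. Since $R_k\le2$,

$$N\le2\cdot24^{k/1000}(68/69)^{999k/1000}\le2e^{-k/100}$$

outside the exceptional event. On that event, $N\le2$. ∎

#### S1.3 The pivot

**Lemma 5.** *For every sample, $F_\zeta(u)$ is holomorphic for $\zeta\in\mathbb C$ and $|u|<2$. For $|\zeta|\le2$ and $|u|\le1$, we have $|F_\zeta(u)-1|\le Ch$ and*

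$$\Big|\sum_{t=m+1}^\tau X_t(u)-A+rBu_j\Big|\le3h^2.\tag{S.8}$$

*Proof.* All sums are over $m<t\le\tau$. By (2.4), $r^2\sum|\Delta_t|^2\le h^{10}$. So $h^{-4}r|\Delta_t|\le h$, which gives the holomorphy and allows us to apply (S.2).

The quantity $|D_t-B_t\iota|$ is the distance from $D_t$ to the ray $\{z\iota:z\ge h^3/r\}$. It equals $h^3/r$ at $t=m$, and up to time $\tau$ it changes by at most $h^5/r$ per step. Hence $r|D_\tau-B\iota|\le2h^2$. By (S.2),

$$\Big|\sum X_t(u)-A+rD_\tau^Tu\Big|\le2h^6,\qquad\sum|X_t(u)-X_t(0)|^2\le4h^{10},\qquad|X_t(u)|\le h^4.$$

The first bound gives (S.8). The other two, with $V\le1$, give $|\sum X_t(u)^2-V|\le5h^5$ and $\sum|X_t(u)|^3\le2h^4$. Finally, $|\log(1+\mathrm iz)-\mathrm iz-z^2/2|\le|z|^3$ for $|z|\le1/2$. With $|\lambda|\le2/h$, this yields $|\log F_\zeta(u)|\le6h+10h^3+16h$. ∎

For a function $\chi$ of $\zeta$, write $\mathcal T\chi(z)=(2\pi)^{-1}\int_{-1}^1e^{-\mathrm i\zeta z}\kappa(\zeta)\chi(\zeta)\,d\zeta$. Thus $\mathcal T1=K$.

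**Lemma 6.** *If $\chi$ is holomorphic with $|\chi|\le\epsilon$ on $|\zeta|<2$, then $|\mathcal T\chi|\le C\epsilon K$, and $\int e^{\mathrm i\zeta z}\mathcal T\chi(z)\,dz=\kappa(\zeta)\chi(\zeta)$ for real $\zeta$, the right side being zero outside $[-1,1]$.*

*Proof.* By Cauchy's estimates, $\chi'$ and $\chi''$ are bounded by $C\epsilon$ on $[-1,1]$. So $\kappa\chi$ is Lipschitz and compactly supported, and its derivative has total variation at most $C\epsilon$. Two integrations by parts give $|\mathcal T\chi(z)|\le C\epsilon/(1+z^2)$. On the other hand, $K(z)\ge c/(1+z^2)$. The last assertion is Fourier inversion. ∎

*Proof of Theorem 1.* By Lemma 4, $\mathcal L$ and $\mathcal L^*$ are continuous for the supremum norm on the unit ball. Hence $\mathcal LF_\zeta$ and $\mathcal L^*F_\zeta$ are holomorphic in $\zeta$.

For real $\zeta$, $F_{-\zeta}(u)=\overline{F_\zeta(\bar u)}$. The functions $U$ have real Taylor coefficients, so $\mathcal LF_{-\zeta}=\overline{\mathcal LF_\zeta}$, and $K^*$ is real. Lemmas 4(a) and 5 give $|\mathcal LF_\zeta-1|\le Ch$ for $|\zeta|\le2$. By Lemma 6,

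$$K/2\le K^*\le2K,\qquad\int K^*=\mathcal LF_0=1.\tag{S.9}$$

So $K^*$ is a density. The bound on $P(\tilde J\ne S)$ follows from Lemma 2.

On $\mathcal G$, define $K^{**}=\mathcal T(\mathcal L^*F_\zeta)$ and $K^\circ=\mathcal T(F_\zeta(u^*))$. The same argument shows that $K^\circ$ is a density. Since $[F_\zeta]\le Ch$, Lemmas 4(b) and 6 and Fubini's theorem give

$$|K^*-K^{**}|\le NK,\qquad E\{K^{**}(z)\mid\mathcal F_{n-m}\}=K^\circ(z).\tag{S.10}$$

The variable $Q=B(\hat\theta-\beta_j)$ equals (2.6) with $Z_1$ drawn from $K^*$. Let $Q^\circ$ be (2.6) with $Z_1$ drawn from $K^\circ$. Since $A,B,V,u^*$ are $\mathcal F_{n-m}$-measurable, (S.10) implies that, on $\mathcal G$,

$$|P(Q\in\mathcal B\mid\mathcal F_m)-P(Q^\circ\in\mathcal B\mid\mathcal F_m)|\le E(N\mid\mathcal F_m).$$

For real $\lambda$, (2.5) gives

$$E(e^{\mathrm i\lambda Q^\circ}\mid\mathcal F_{n-m})=e^{-\lambda^2/2}\kappa(h\lambda)\prod_{t=m+1}^\tau\{1+\mathrm i\lambda X_t(u^*)\}.$$

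By (S.4), $X_t(u^*)=h^4\psi(h^{-4}w_t\varepsilon_t)$, which is a bounded martingale difference by (A1). The stopped product therefore has conditional mean one given $\mathcal F_m$. Thus, on $\mathcal G$, the conditional law of $Q^\circ$ given $\mathcal F_m$ is exactly $G_h$.

It follows that the left side of (2.7) is at most $P(\mathcal G^c)+E(N1_{\mathcal G})$. Lemmas 2 and 4(c) prove (2.7). The coverage statements follow because $G_h$ is continuous and symmetric and $B>0$. ∎

### S2 Proof of Theorem 2

(i) Since $P(\mathcal G)\to1$, we work on $\mathcal G$ and write $x_t$ for $x_{tJ}$. From $k\ge1$ we have $n\ge h^{-29}$ and $1/r=o(\sqrt n)$. Also, $m\to\infty$ and $m/n\to0$.

By (A4) and (S.4), $\hat\Sigma=\Sigma+O_p(m^{-1/2})$ and $\hat\Omega\to\Omega$ in probability. Hence $\hat v\to v=\Sigma^{-1}\iota/\sigma_*$ in probability, and $\sum_{T_2}|\Delta_t|^2=O_p(1)$.

Put $Y_t=X_t(u^*)-w_t\varepsilon_t$ for $t\in T_2$. On the $\mathcal F_m$-event $\mathcal G'=\mathcal G\cap\{|\hat v|\le2|v|\}$, these are square integrable martingale differences. Since $|\psi(z)-z|\le|z|\min(1,z^2)$ for real $z$, uniform integrability gives

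$$\sum_{T_2}E(Y_t^21_{\mathcal G'})\le4|v|^2\sup_tE\Big[|x_t\varepsilon_t|^2\min\Big\{1,\frac{4|v|^2|x_t\varepsilon_t|^2}{nh^8}\Big\}\Big]\to0.\tag{S.11}$$

Moreover, $\sum_{T_2}|X_t(0)-X_t(u^*)|^2\le r^2\sum_{T_2}|\Delta_t|^2=o_p(1)$. By (A4) and monotonicity in $t$, $n^{-1}\sum_{i\le t}x_ix_i^T\varepsilon_i^2=(t/n)\Omega+o_p(1)$ uniformly in $t\le n$. As $v^T\Omega v=1$, we obtain

$$V_t=t/n+o_p(1)\quad\text{uniformly for }m\le t\le n-m.\tag{S.12}$$

Next, $\psi'=1-\psi^2$ gives $D_t=\sum\Delta_i-h^{-8}\sum X_i(0)^2\Delta_i$. The second term has norm at most $h^{-4}V_t^{1/2}(\sum|\Delta_i|^2)^{1/2}=O_p(h^{-4})$. For the first term, use (A4) and $\Sigma\hat v=\iota/\hat\sigma+O_p(m^{-1/2})$. Uniformly in $t$, we get

$$D_t=\frac{t-m}{\sqrt n\,\hat\sigma}\,\iota+O_p(h^{-4}).$$

Consequently, $\max_tr|D_t-B_t\iota|=O_p(h^3)$. Also $r^2\sum_{T_2}|\Delta_t|^2=O_p(h^{14})$. With probability tending to one, the last two conditions in (2.4) thus never stop the process. By (S.12), $\tau/n\to1$ and $V\to1$ in probability, and then $B/\sqrt n\to1/\sigma_*$ in probability.

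By (S.9), $hZ_1\to0$ in probability. Combining (S.8), (S.11) and Doob's inequality gives

$$B(\hat\theta-\beta_j)=\hat v^Tn^{-1/2}\sum_{t=m+1}^\tau x_t\varepsilon_t+o_p(1)=v^Tn^{-1/2}\sum_{t=1}^nx_t\varepsilon_t+o_p(1).$$

The last step applies Doob's inequality to the first and last $\delta n$ terms and lets $\delta\downarrow0$. Hence $\sqrt n(\hat\theta-\hat\beta_j^o)\to0$ in probability. Since $q\to z_{1-\alpha}$, (i) follows.

(ii) Choose $h_n\to0$ so that $h_n^{29}n/(1+k_n+\log p)\to\infty$. Then $k\sim h_n^{29}n/s^4$, and (A2) and (2.2) hold for large $n$. Apply Theorem 1 and (i).

(iii) The coverage bound is given by Theorem 1. If the second assertion failed, there would be $h_i\to0$ and $n_i\uparrow\infty$ along which $k\ge\max(i,s\log p)$ and $P(d_{n_i}>\delta)>\delta$. This contradicts (i), whose proof applies along subsequences. ∎

### S3 Proof of Theorem 3

*Removing (A3).* Let $P'$ be any model satisfying (A1) and (A2). Let $P^0$ have the same $\beta$, with independent random signs as regressors and independent $N(0,1)$ errors. Then $P^0\in\mathcal P$, with $W_t=1$.

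Toss an $\mathcal F_0$-measurable coin, and follow $P'$ with probability $2^{-n-4}$ and $P^0$ otherwise. On the first branch take $W_t=8C_02^{n-t}$. This satisfies the drift inequality and always exceeds $4C_0$. Since $EW_t\le1+C_0/2\le C_0$, the mixture belongs to $\mathcal P$. Comparing it with $P^0$ shows that the coverage error under $P'$ is at most $\epsilon'=2^{n+5}\epsilon$.

*Two centers of symmetry.* Fix a design with entries $\pm1$. Put $\delta=|\theta_1-\theta_0|$ and

$$\tilde y_t=x_{t2}(y_t-\theta_0x_{t1}-rx_{t2})/\delta.$$

Let $\varphi(\tilde y)\in[0,1]$ be the probability that $\theta_0\in\mathcal C$ given the data. If all the $\tilde y_t$ are conditionally symmetric about $0$, then (A1) holds with $(\beta_1,\beta_2)=(\theta_0,r)$. If they are all conditionally symmetric about $1/2$, it holds with $(\beta_1,\beta_2)=(\theta_0,r+\delta/2)$. In either case,

$$|E\varphi-(1-2\alpha)|\le\epsilon'.\tag{S.13}$$

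Let $\mu_i=N(i,\delta^{-2})$. Under $P_{\theta_1}$, given the design, the $\tilde y_t$ are independent with laws $\mu_{i_t}$, where $i_t=\pm1$. For an integer $\Lambda\ge1$, let $\bar\mu$ be the average of $\mu_i$ over $-\Lambda\le i\le\Lambda$, and $\bar\mu'$ the average over $-\Lambda<i\le\Lambda$. These laws are symmetric about $0$ and $1/2$, respectively, and their total variation distance is at most $1/(2\Lambda)$. Define

$$\Phi_t(\nu)=\int\varphi\,d\big(\mu_{i_1}\otimes\cdots\otimes\mu_{i_{t-1}}\otimes\nu\otimes\bar\mu^{\otimes(n-t)}\big).$$

We claim that, if $\nu$ and $\nu'$ are both symmetric about $0$ or both symmetric about $1/2$, then

$$|\Phi_t(\nu)-\Phi_t(\nu')|\le\epsilon_t:=2^t\epsilon'+n/\Lambda.\tag{S.14}$$

Take first the center $0$. At each time $l<t$, toss a fair coin, and draw $\tilde y_l$ from $\mu_{i_l}$ on heads and from its reflection on tails. At time $t$, use $\nu$ if all the coins showed heads, and $\bar\mu$ otherwise. After time $t$, use $\bar\mu$. This process is conditionally symmetric about $0$. Replacing $\nu$ by $\nu'$ changes $E\varphi$ by $2^{1-t}\{\Phi_t(\nu')-\Phi_t(\nu)\}$, so (S.13) gives (S.14).

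For the center $1/2$, reflect about $1/2$ and use $\bar\mu'$ in place of $\bar\mu$. Changing $\bar\mu'$ back to $\bar\mu$ in the two resulting integrals costs at most $n/\Lambda$.

*Telescoping.* Write $\varphi_i=\Phi_t(\mu_i)$. By (S.14), for all $i\ge0$,

$$|\varphi_i+\varphi_{-i}-2\varphi_0|\le2\epsilon_t,\qquad|\varphi_{i+1}+\varphi_{-i}-\varphi_1-\varphi_0|\le2\epsilon_t.$$

So every difference $\varphi_{i+1}-\varphi_i$, $i\ge0$, is within $4\epsilon_t$ of $\varphi_1-\varphi_0$. As the $\varphi_i$ are bounded, $|\varphi_1-\varphi_0|\le4\epsilon_t$, and then $|\varphi_{-1}-\varphi_0|\le6\epsilon_t$. Also $|\Phi_t(\bar\mu)-\varphi_0|\le\epsilon_t$. Therefore

$$|\Phi_t(\mu_{i_t})-\Phi_t(\bar\mu)|\le7\epsilon_t.$$

Now $\Phi_t(\mu_{i_t})=\Phi_{t+1}(\bar\mu)$ for $t<n$, and $\Phi_1(\bar\mu)$ is within $\epsilon'$ of $1-2\alpha$. Summing over $t$ and letting $\Lambda\to\infty$ gives

$$|\Phi_n(\mu_{i_n})-(1-2\alpha)|\le2^{n+4}\epsilon'=2^{2n+9}\epsilon.$$

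Here $\Phi_n(\mu_{i_n})$ is the $P_{\theta_1}$-probability that $\theta_0\in\mathcal C$, given the design. Averaging over the design completes the proof. ∎

### S4 Proof of Proposition 1

Let $\mathcal F_t$ be generated by the $\xi_l$ with $l\le t$ and the $z_{li}$ with $l\le t+1$. Then (A1) holds. Constants in this proof depend only on the model parameters and the bound on $\sum_i|\beta_i|$.

Put $Y_t=(y_t,\ldots,y_{t-L+1})^T$ and $\vartheta_t=\sum_{i\ge1}\beta_{L+i}z_{ti}$. The $\vartheta_t$ are i.i.d. normal with bounded variance. Define

$$W_t=1+|Y_t|^\delta+|f_{t+1}|^\delta+|\vartheta_{t+1}|^\delta+\sigma_{t+1}^\delta.$$

We have $\sigma_{t+1}^\delta\le\omega^{\delta/2}+(a\xi_t^2+b)^{\delta/2}\sigma_t^\delta$. The series $y_t$ is a stable autoregression driven by $(\sum_{i>L}\beta_i)f_t+\vartheta_t+\sigma_t\xi_t$. Iterating these recursions and using the subadditivity of $x^\delta$ gives

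$$E(W_{t+l}\mid\mathcal F_t)\le C\varrho^lW_t+C\quad\text{for some }\varrho<1.$$

Choose $\ell_0\ge L+2$ with $C\varrho^{\ell_0}\le1/2$, and $C_0\ge\max(C,\sup_tEW_t)$. This proves the drift part of (A3).

Now condition on $\mathcal F_t$, suppose $W_t\le4C_0$, and put $t'=t+\ell_0$. The variables $Y_{t'-1}$, $f_{t'}$ and $\varepsilon_{t'}$ have bounded conditional moments of order $\delta$. The squares of the $z_{t'i}$, $i\ge1$, that enter $x_{t'J}$ have total mean at most $2s$. For large $C_1$, the indicator in $H_{t'J}$ therefore equals one with probability at least $3/4$.

Let $v$ be a unit vector supported on $J$, with lag part $v'$ and exogenous part $v''$. If $|v''|\ge1/2$, condition on all innovations other than the $z_{t'i}$, $i\ge1$. Then $v^Tx_{t'}$ is normal with variance at least $1/4$.

Otherwise $|v'|\ge1/2$, and we condition on all the $z$'s. Since $\sigma_l^2\ge\omega$ and $\xi_l$ has a bounded density, $Y_{t'-1}$ has a uniformly bounded conditional density. Hence

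$$P(|v^Tx_{t'}|\le c,\ |Y_{t'-1}|\le\Lambda\mid\mathcal F_t)\le Cc\Lambda^{L-1}.$$

Taking $\Lambda$ large and then $c$ small, we get $P(|v^Tx_{t'}|>c\mid\mathcal F_t)\ge3/4$ in both cases. Thus $E(H_{t'J}\mid\mathcal F_t)\succeq c^2I/2$. Enlarging $C_1$ if necessary gives (A3). ∎
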